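# THE COST OF PARTIAL OBSERVATIONS IN HIGHER ORDER AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many time samples are needed to identify a stable Gaussian autoregressive process of order $p$ when each sample is seen with probability $\rho$. For scalar processes of order $p\ge3$, with unknown innovation variance and poles allowed within $\rho/9$ of the unit circle, every estimator needs order $\rho^{-1-\lfloor4p/5\rfloor}$ samples in the worst case, up to a logarithm. For $p\ge5$, an estimator is then constructed that needs order $\rho^{-1-\lceil4p/5\rceil}$ samples, up to logarithms and an additive mixing term. The exponents agree when 5 divides $p$. For vector processes of order $p\ge3$ with the same range of poles, the exponent in the lower bound rises to $p+1$. Least squares attains it asymptotically when whole vectors are observed without noise.

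***Index Terms*—** system identification, autoregressive processes, missing data, minimax lower bounds, splines

## 1. INTRODUCTION

Autoregressive models are often fitted to records in which many measurements were lost or never taken, and one would like to know how much longer such a record must be. Rao, Javidi, Eldar and Goldsmith [1] showed that, for a first order vector autoregressive (VAR) process sampled at rate $\rho$, a number of time samples proportional to $\rho^{-2}$ suffices. By stacking states, they concluded that order $p$ costs a further factor of about $p$.

That extension assumes that the companion matrix has operator norm below one. For $p\ge2$ the companion matrix contains an identity block, so no process meets the assumption, as noted in [2, 3]. The natural replacement is a bound on the spectral radius. We show that the conclusion then changes: the order enters the exponent of $\rho$.

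### 1.1. Contribution

We first construct two scalar processes of order at most $p$, where $p\ge3$, that take about $\rho^{-1-\lfloor4p/5\rfloor}$ time samples to tell apart. Their poles lie within $\rho/9$ of the unit circle and their innovation variances differ.

Waiting for $p+1$ consecutive observations costs $\rho^{-1-p}$, so one might expect a better construction to reach that exponent. Our second result rules this out. For $p\ge5$, about $\rho^{-1-\lceil4p/5\rceil}$ time samples, plus an additive mixing term, suffice for every stable configuration of poles. The constant $4/5$ is therefore the correct one.

Finally, we show that this saving is special to scalar processes. In dimension two or more, with $p\ge3$ and whole vectors observed without noise, waiting for complete runs gives the optimal worst-case exponent.

### 1.2. Related Work

Minimax lower bounds for partially observed first order processes appear in [4] and [5]. The latter obtains matching $\rho^{-2}$ bounds under independent sampling and a fixed operator norm bound, and leaves higher orders open. The upper bounds of [3, 6] need only stability, but depend on transfer function or impulse response norms that diverge near the unit circle. Asymptotic theory for a fixed scalar process with missing samples goes back at least to [7, 8]. Exponential lower bounds for fully observed but weakly excited systems are given in [9]. We know of no earlier lower bound in which the exponent of $\rho$ grows with the order, and no earlier uniform upper bound with exponent below $p+1$.

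The value of closely spaced observations for learning high frequency behaviour is familiar in spatial statistics [10]. Our proofs borrow de Boor's stability theorem for B-splines [11], inverse probability weighting [12], estimation by pairwise tests [13], an averaging argument for exponential sums [14], and the maximal volume principle [15].

Section 2 describes the model. Sections 3 and 4 give the scalar lower and upper bounds, and Section 5 treats vector processes. All proofs are in the appendices.

**Notation** An integral with no stated domain is over the unit circle with normalized measure, and $\|\cdot\|_\infty$ is the supremum there. The backward shift is $B$. The constants $c,C>0$ are absolute unless subscripted. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants that depend only on $p$.

## 2. PROBLEM DESCRIPTION

Consider a stationary process in $\mathbf R^n$,
$$x_t=A_1x_{t-1}+\dots+A_px_{t-p}+w_t,\qquad w_t\overset{\rm iid}\sim\mathcal N(0,Q_w).$$
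Let $y_t=x_t+v_t$ with $v_t\overset{\rm iid}\sim\mathcal N(0,Q_v)$. For $1\le t\le T$ we observe $(b_t,b_ty_t)$, where the $b_t$ are iid Bernoulli$(\rho)$. The sequences $w,v,b$ are independent, and $\rho$ and $Q_v$ are known. This is Scenario 3 of [1]. For $n=1$ it is also Scenario 1, in which coordinates are sampled independently.

The *poles* are the eigenvalues of the companion matrix. For $n=1$ we write $a_j$ for $A_j$. Let $\mathcal C_p(\sigma)$ be the class of scalar processes with $Q_w\in[1/2,1]$ and all poles of modulus at most $\sigma<1$. The spectral density is
$$f(z)=Q_w/|a(z)|^2,\qquad a(z)=1-\textstyle\sum_ja_jz^j .$$
Its reciprocal $\Theta=1/f$ is the symbol of the banded inverse covariance matrix of the whole process. Thus $\|\hat\Theta-\Theta\|_\infty$ is the operator norm error for that matrix.

The map $(a,Q_w)\mapsto\Theta$ is continuous and injective on the compact set obtained by allowing poles in the closed unit disc. Its inverse is therefore uniformly continuous. Hence any prescribed accuracy in the coefficients follows from an accuracy in $\Theta$ that does not depend on $\rho$ or $\sigma$.

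## 3. LOWER BOUND FOR SCALAR PROCESSES

Let $d=\lfloor4p/5\rfloor$, $m=p-d$ and $\chi(z)=|1-\sigma z|^2$. For small $\kappa>0$ we compare
$$f_0=\chi^{-d},\qquad f_1=\chi^{-d}(1+\kappa\chi^m)^{-1}.\tag{1}$$
These processes have orders $d$ and $p$. Put $\Lambda=\log(e/\rho)$ if 5 divides $p$, and $\Lambda=1$ otherwise.

**Theorem 1.** *Let $p\ge3$, $0<1-\sigma\le\rho/9$ and $0<\epsilon\le c^p$. If*
$$T\le\frac{c^p}{\epsilon^2\rho^{1+\lfloor4p/5\rfloor}\Lambda},$$
*then every estimator has $|\hat a_p-a_p|\ge\epsilon$ with probability at least $1/3$ for some process in $\mathcal C_p(\sigma)$. The same holds for $\|\hat\Theta-\Theta\|_\infty$. Both statements hold for every $Q_v\ge0$.*

With full noiseless observations, least squares estimates $a_p$ with asymptotic variance $(1-a_p^2)/T$ at every order. By Theorem 1, a sufficiently small constant sampling rate makes the cost exponential in $p$.

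Taking $1-\sigma=\rho/9$ also shows that a guarantee of the form $T=C_p\epsilon^{-2}\rho^{-2}(1-\sigma)^{-\beta}$ requires $\beta\ge\lfloor4p/5\rfloor-1$. The first order guarantee in [1] has $\beta=5$. It therefore cannot extend to $p\ge9$, for any estimator.

The constant $4/5$ has a simple informal explanation. Locally the process resembles a large polynomial trend of degree $d-1$, and it takes $d+1$ observations to see past this trend. That many observations fall in a window of length $\ell\le1/\rho$ at rate $\rho^{d+1}\ell^d$. They probe frequency $1/\ell$, where the spectra in (1) differ by a fraction $\kappa\ell^{-2m}$. The information rate is thus $\kappa^2\rho^{d+1}\ell^{d-4m}$, and long windows give no advantage when $d\le4m$.

## 4. ESTIMATION OF SCALAR PROCESSES

Let $K=\lceil4p/5\rceil$. Our estimator compares the members of a finite net of $\mathcal C_p(\sigma)$ in pairs. Each comparison uses a window whose length, between order $1$ and order $1/\rho$, depends on the pair.

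In the shorter windows it uses groups of $K+1$ observations. Of these, $K-1$ cancel slowly decaying modes and two measure a residual covariance. In windows of length about $1/\rho$, larger groups occur with constant probability and can be used freely. Appendices B and C give the construction.

**Theorem 2.** *Let $p\ge5$, $Q_v\le1$, $\sigma<1$ and $\epsilon,\delta\in(0,1/2]$. If*
$$T\ge C_p\left(\frac{\log(T/\delta)}{\epsilon^2\rho^{1+\lceil4p/5\rceil}}+\frac{\log^2(T/\delta)}{(1-\sigma)^2}\right),$$
*then there is an estimator with values in $\mathcal C_p(\sigma)$ such that, for every process in $\mathcal C_p(\sigma)$, we have $\|\hat\Theta-\Theta\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

The leading term does not involve $\sigma$, although the variance of the process can be of order $(1-\sigma)^{1-2p}$. The two theorems and the continuity remark in Section 2 give the following.

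**Corollary 1.** *Fix $p\ge5$ and $0<\epsilon\le c^p$, and let $\rho^{2p/5}\le1-\sigma\le\rho/9$. Let $T^*$ be the least $T$ at which some estimator achieves $\max_j|\hat a_j-a_j|<\epsilon$ with probability at least $3/4$ throughout $\mathcal C_p(\sigma)$. As $\rho\to0$,*
$$\rho^{-1-\lfloor4p/5\rfloor+o(1)}\le T^*\le\rho^{-1-\lceil4p/5\rceil-o(1)}.$$

For example, the exponent is exactly 5 at order 5 and exactly 9 at order 10.

## 5. EXTENSION TO VECTOR PROCESSES

A second coordinate can supply the high frequency perturbation, which leaves all $p$ poles of the first coordinate free to hide it. Let $\mathcal C_{n,p}(\sigma)$ be the class with $Q_w=I$, $\sum_j\|A_j\|_2\le2^{p+1}$ and poles of modulus at most $\sigma$.

**Theorem 3.** *Let $n\ge2$, $p\ge3$, $0<1-\sigma\le\rho/9$ and $0<\epsilon\le c_p$. If*
$$T\le\frac{c_p}{\epsilon^2\rho^{p+1}\log(e/\rho)},$$
*then every estimator has $\|\hat A_1-A_1\|_2\ge\epsilon$ with probability at least $1/3$ for some process in $\mathcal C_{n,p}(\sigma)$. This also holds when coordinates are sampled independently.*

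*Conversely, suppose whole vectors are sampled and $Q_v=0$. For each process in the class, least squares on the fully observed runs of length $p+1$ is asymptotically normal as $T\to\infty$, with covariance at most $C_p\rho^{-p-1}I/T$.*

## 6. CONCLUSION

When poles may lie within $\rho/9$ of the unit circle, the quadratic cost of sampling does not extend to orders three and above. The exponent is $1+4p/5$ up to rounding for scalar processes in the range of Corollary 1, and $p+1$ for vector processes in the setting of Theorem 3.

When 5 does not divide $p$, our two scalar exponents differ by one, and we have not closed this gap. We also do not know whether the mixing term in Theorem 2 is needed, or whether a practical estimator attains the same bound.

## APPENDIX A. PROOFS OF THEOREMS 1 AND 3

Let $S=\{t_1<t_2<\cdots\}$ be the set of sampled times. Let $\Gamma_k$ be the covariance matrix on $S$ of the process with spectral density $\chi^{-k}$.

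**Lemma 1.** *Let $1\le m<d$ and $0<1-\sigma\le\rho/9$, and let $\nu_i$ be the eigenvalues of $\Gamma_d^{-1}\Gamma_{d-m}$.*

*(a) If $d\le4m\le d+4$, then $\mathbb E\sum\nu_i^2\le C^d(1+T\rho^{d+1}\Lambda)$, where $\Lambda=\log(e/\rho)$ if $d=4m$ and $\Lambda=1$ otherwise.*

*(b) If $m=d-1\ge2$, then $\mathbb E\sum\nu_i\le C_d(1+T\rho^{d+1}\log(e/\rho))$.*

*Proof.* Put $\alpha=-\log\sigma\le\rho/8$. For $g\in\mathbf R^S$ define the spline
$$\Phi(x)=\sum_{t\in S}g_te^{\alpha t}\frac{(x-t)_+^{d-1}}{(d-1)!}.$$
For $1\le k\le d$, the Fourier transform of $e^{-\alpha x}\Phi^{(d-k)}$ is $(\alpha+i\omega)^{-k}\sum_t g_te^{-it\omega}$. The $2\pi$-periodization of $(\alpha^2+\omega^2)^{-k}$ is within a factor $C^k$ of $\chi(e^{i\omega})^{-k}$. By Plancherel's theorem, $g^\intercal\Gamma_kg$ is within a factor $C^k$ of $\|e^{-\alpha x}\Phi^{(d-k)}\|^2_{L^2(\mathbf R)}$.

On a subspace of codimension at most $d$, the spline $\Phi$ has compact support. There $\Phi=\sum c_iM_i$, where $M_i$ is the B-spline of integral one with knots $t_i,\dots,t_{i+d}$. De Boor's local stability theorem [11, Theorem 4.41] states that
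$$\frac{c_i^2}{t_{i+d}-t_i}\le C^d\int_{t_i}^{t_{i+d}}\Phi^2 .$$
At most $d$ supports overlap, so on this subspace
$$g^\intercal\Gamma_dg\ge C^{-d}\sum_i\frac{c_i^2e^{-2\alpha t_{i+d}}}{t_{i+d}-t_i},\qquad g^\intercal\Gamma_{d-m}g\le C^d\sum_ic_i^2e^{-2\alpha t_i}\|M_i^{(m)}\|_2^2 .$$
Also $\nu_i\le4^m$, since $\chi\le4$. For $q\in\{1,2\}$, the Courant–Fischer theorem gives
$$\sum\nu_i^q\le C^d+C^d\sum_i\Big(e^{2\alpha(t_{i+d}-t_i)}(t_{i+d}-t_i)\|M_i^{(m)}\|_2^2\Big)^q.\tag{2}$$

A B-spline with $k+1$ knots spanning length $\ell$ has squared $L^2$ norm at most $k/\ell$. Its derivative is $k/\ell$ times the difference of the two B-splines obtained by deleting an end knot. Thus $M_i^{(m)}$ is a sum of $2^m$ terms, one for each sequence of deletions. Write $\ell_d>\dots>\ell_{d-m}$ for the successive spans. The $i$th summand in (2) is at most the sum over deletion sequences of
$$C^dd^{2qm}e^{\rho\ell_d/2}(\ell_{d-m}\ell_d)^{-q}\prod_{d-m<k<d}\ell_k^{-2q}.$$

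Given the spans, there are at most $T2^m\ell_{d-m}^{d-m-1}/(d-m-1)!$ choices of knots and deletions. Each choice of knots is a run of successive sampled times with probability $\rho^{d+1}(1-\rho)^{\ell_d-d}\le\rho^{d+1}e^{d-\rho\ell_d}$. The expected sum over $i$ in (2) is therefore at most
$$\frac{C^dT\rho^{d+1}d^{2qm}}{(d-m-1)!}\sum_{\ell_{d-m}<\dots<\ell_d}\ell_{d-m}^{d-m-1-q}\,\ell_d^{-q}e^{-\rho\ell_d/2}\prod_{d-m<k<d}\ell_k^{-2q}.$$

For (a), take $q=2$ and write $\ell=\ell_{d-m}$. Bound the exponential by $e^{-\rho\ell/2}$ and sum over $\ell_d,\dots,\ell_{d-m+1}$ in turn. Comparison with integrals bounds these sums by
$$\frac{\ell^{2-3m}}{1\cdot4\cdots(3m-2)}\le\frac{\ell^{2-3m}}{m!}.$$
What remains is $\sum_\ell\ell^{d-4m-1}e^{-\rho\ell/2}\le C\Lambda$. Finally, $d^{4m}/((d-m-1)!\,m!)\le2^dd^{d+4}/(d-1)!\le C^d$.

For (b), take $q=1$. The sum over $\ell_d$ is at most $C\log(e/\rho)$. The other sums converge, because $\sum_{\ell_1<\ell_2}\ell_1^{-1}\ell_2^{-2}<\infty$. ∎

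*Proof of Theorem 1.* Take $\kappa=4\epsilon\sigma^{-p}$ in (1). For small $c$ we have $\kappa\le5^{-m}$. By the Fejér–Riesz theorem, $1+\kappa\chi^m=|\tilde a|^2/Q$, where $\tilde a$ is a real polynomial of degree $m$ with $\tilde a(0)=1$ and no zeros in the closed disc. Jensen's formula gives $\log(1/Q)=\int\log(1+\kappa\chi^m)$, so $Q\in[1/2,1]$.

On $1\le|z|\le2$ we have $|(1-\sigma z)(1-\sigma/z)|\le4.5$, so $\tilde a$ has no zeros there. Hence both processes lie in $\mathcal C_p(\sigma)$.

Comparing leading coefficients gives $|a_p|=Q\kappa\sigma^p\ge2\epsilon$ under $f_1$, while $a_p=0$ under $f_0$. Also $\|1/f_1-1/f_0\|_\infty\ge\kappa\ge2\epsilon$.

Adding noise cannot increase divergence, so take $Q_v=0$. We have $0\le f_0-f_1\le\min(f_0/2,\kappa\chi^{m-d})$. Given $S$, the eigenvalues of the second covariance matrix relative to the first are therefore $1-u_i$, with $0\le u_i\le\min(1/2,\kappa\nu_i)$. The Kullback–Leibler divergence is
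$$\tfrac12\mathbb E\sum\big(-u_i-\log(1-u_i)\big)\le\tfrac12\kappa^2\,\mathbb E\sum\nu_i^2 .$$
Since $p\ge3$, Lemma 1(a) applies, and the divergence is at most $2/9$ for small $c$. Pinsker's inequality and Le Cam's two-point bound finish the proof. ∎

*Proof of Theorem 3.* Let every coordinate but the first be white noise, and let
$$(1-\sigma B)^px^{(1)}_t=w^{(1)}_t+\kappa(1-\sigma B)^{p-1}x^{(2)}_{t-1},\qquad\kappa\in\{0,2\epsilon\}.$$
The system is triangular, lies in $\mathcal C_{n,p}(\sigma)$, and has $(A_1)_{12}=\kappa$.

Remove the noise and reveal the other coordinates at all times. The samples of $x^{(1)}$ are then Gaussian with covariance $\Gamma_p$ and mean $\kappa(1-\sigma B)^{-1}x^{(2)}_{t-1}$. This mean has covariance $\kappa^2\Gamma_1$. The divergence is therefore $2\epsilon^2\,\mathbb E\,\mathrm{Tr}(\Gamma_p^{-1}\Gamma_1)$. Lemma 1(b) and the two-point bound give the first claim under either sampling scheme.

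For the converse, the indicator $b_t\cdots b_{t-p}$ has mean $\rho^{p+1}$ and is independent of $x$. The ergodic theorem and the martingale central limit theorem give asymptotic covariance $\rho^{-p-1}(\Sigma^{-1}\otimes I)/T$, where $\Sigma$ is the covariance of the stacked state. The spectral density matrix is at least $(1+2^{p+1})^{-2}I$, and hence so is $\Sigma$. ∎

## APPENDIX B. SEPARATING TWO SPECTRAL DENSITIES

Throughout, $p\ge5$ and $\eta=1-\sigma$. Note that $4\le4(p-K)\le K$.

**Lemma 2.** *Let $G$ be a polynomial of degree at most $L$, and let $a=\prod_j(1-\beta_jz)$ have at most $2p$ factors, with $|\beta_j|\le\sigma$. Write $G/a=\sum h_kz^k$ and $\ell=L+1/\eta$. Then*
$$\sum|h_k|^2\big(1+\tfrac1{2\ell}\big)^{2k}\lesssim\int|G/a|^2,\qquad\|G/a\|_\infty^2\lesssim\ell\int|G/a|^2 .$$

*Proof.* Let $a^*=z^L\prod(z-\bar\beta_j)$. Then $|a^*|=|a|$ on the unit circle, and $|a^*|\asymp|a|$ on the circle of radius $1+1/(2\ell)$. The function $G/a^*$ is analytic outside the unit disc, including at infinity, so its mean square does not increase with the radius. This gives the first bound. The second follows by Cauchy–Schwarz. ∎

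**Proposition 1.** *Let $f_0,f_1\in\mathcal C_p(\sigma)$ satisfy $\|1/f_0-1/f_1\|_\infty\ge\epsilon/2$, and put $F=(f_0+f_1)/2$. There exist*

- *a scale $\tau\in[\rho,1]$ and an integer $r\in[K-1,p]$, with $r=K-1$ unless $\tau=\rho$;*
- *points $\omega_1,\dots,\omega_r$ on the unit circle;*
- *even real trigonometric polynomials $\phi,\psi$ of degree $\mathcal O(1/\tau)$ with $|\phi|\le\psi$,*

*with the following property. Set*
$$\mu=\tfrac12\int\phi(f_1-f_0),\qquad\theta=\epsilon\tau^{2(p-K)},\qquad U(z)=\prod_{j\le r}\min(1,|z-\omega_j|/\tau).$$
*Then $\mu>0$ and*
$$\int\psi F+\int U^2F\lesssim\frac\mu\theta,\qquad\int\psi\lesssim\tau,\qquad\int\phi^2F^2\lesssim\mu^2\Big(\frac1{\tau\theta^2}+\frac1\eta\Big).\tag{3}$$

*Proof.* Write $1/f_0=P+\Delta$ and $1/f_1=P-\Delta$. Put $R=\Delta/P$ and $H=R^2/(1-R^2)$. Then $|R|<1$ and
$$(f_1-f_0)/2=RF,\qquad PF=1+H,\qquad H=\Delta RF=\Delta^2f_0f_1 .$$

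**Step 1: smoothing.** After reflecting zeros into the disc and padding with zeros at the origin, we have on the circle
$$P=\gamma\prod_{j=1}^p|z-\lambda_j|^2,\qquad|\Delta|=\gamma'\prod_\zeta|z-\zeta| .$$
Here $|\lambda_j|<1$, and $\zeta$ runs over $2p$ points of the closed disc, with multiplicity. Also $\gamma\asymp1$ and $\gamma'\gtrsim\epsilon$. Let $\omega_j$ be a point of the circle nearest to $\lambda_j$, and let $I(z,t)$ be the arc within distance $t$ of $z$.

Define $P_t$ and $\Delta_t$ by adding $t$ to every distance in these products. Put $R_t=\Delta_t/P_t$, so that $R_0=|R|$. We use two elementary facts.

(F1) Between $z$ and $z'$, each of $P_t,\Delta_t$ changes by a factor of at most $(1+|z-z'|/t)^{2p}$. Each changes by a bounded factor when $t$ is doubled.

(F2) For $0<t\le1$, the set $I(z,t)\setminus I(z,t/2)$ has a subset of measure $\gtrsim t$ at distance $\gtrsim t$ from all the $\lambda_j$ and $\zeta$. On that subset $P_s\asymp P_t(z)$ and $\Delta_s\asymp\Delta_t(z)$ for $0\le s\le t$. In particular, $R_t\lesssim1$.

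**Step 2: the scale.** Group the points greedily into triples $(\lambda,\zeta,\zeta')$. At each step choose, among the unused points, a triple minimizing the cost
$$\max(1-|\lambda|,\ |\lambda-\zeta|,\ |\lambda-\zeta'|).$$
Number the $\lambda_j$ in this order, so that the costs satisfy $d_1\le\dots\le d_p\le2$.

If $d_K\ge\rho$, set $\tau=\min(d_K,1)$ and $r=K-1$. Otherwise set $\tau=\rho$ and $r=\#\{j:d_j<\rho\}$. In both cases $d_K\le2\tau$, and $d_j\ge\tau$ for $j>r$.

For $\tau\le t\le1$, each of the first $K$ triples contributes a factor $\asymp1$ to $R_t$. Every other triple contributes $\gtrsim t^2$. Hence
$$R_t\gtrsim\epsilon t^{2(p-K)}\ge\theta\,(t/\tau)^2,\qquad\tau\le t\le1.\tag{4}$$

**Step 3: finer scales.** Define
$$X_{t,s}(z)=\prod_j\Big(1+\frac{\min(d_j,t)}{|z-\lambda_j|+s}\Big).$$
We claim that
$$R_0\le R_tX_{t,0}^2,\tag{5}$$
$$R_s(z)\gtrsim R_t(z)X_{t,s}(z)\quad\text{if }|z-\lambda_k|\le s\le t\le d_k\text{ for some }k.\tag{6}$$

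For (5), a zero $\zeta$ in triple $j$ contributes $\frac{|z-\zeta|}{|z-\zeta|+t}\cdot\frac{|z-\lambda_j|+t}{|z-\lambda_j|}$ to $R_0/R_t$. Since $|z-\zeta|\le|z-\lambda_j|+d_j$, this is at most the $j$th factor of $X_{t,0}$.

For (6), put $D=|z-\lambda_j|+s$, $Z=|z-\zeta|+s$ and $Z'=\max(Z,\min(d_j,t))$. Up to a constant, the contribution of $\zeta$ to $R_s/R_t$ is
$$\frac Z{Z+t}\cdot\frac{D+t}D\ \ge\ \frac Z{Z'}\cdot\frac{Z'}{Z'+t}\cdot\frac{D+t}D\ \gtrsim\ \frac Z{Z'}\cdot\frac{D+\min(d_j,t)}D .$$
The last step uses $Z'\ge t$ if $d_j\ge t$, and $3Z'\ge D+d_j$ otherwise. Thus $R_s/R_t\gtrsim X_{t,s}^2\prod_\zeta Z/Z'$.

The nonempty intervals $[Z,Z')$ lie in $[s,t]$, and they are disjoint. To see this, suppose that $u$ lay in the intervals of two zeros, from triples $j$ and $j'$. Together with $\lambda_k$, these zeros would form a triple of cost at most $u<\min(d_j,d_{j'},d_k)$. That triple was available at step $\min(j,j',k)$, which contradicts the greedy choice.

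Hence $\prod Z/Z'\ge s/t$. The $k$th factor of $X_{t,s}$ is at least $t/(2s)$, and (6) follows.

**Step 4: admissible weights.** Given $0\le e_j\le\min(d_j,\tau)$, put
$$Y_t(z)=\prod_j\Big(1+\frac{e_j}{|z-\lambda_j|+t}\Big),\qquad Y=Y_0 .$$
Call $Y$ *admissible* if $Y_t(z)\lesssim R_t(z)/R_\tau(z)$ whenever $t=e_k\ge|z-\lambda_k|$ for some $k$. Let
$$\mu_0=\max_z\ \Delta_\tau(z)^{-1}\int_{I(z,\tau)}H>0,$$
and let $z_0$ attain the maximum. We claim that for admissible $Y$ and every $z$,
$$\int_{I(z,\tau)}\frac{Y^2P}{P_\tau}F\lesssim\frac{\mu_0}\theta.\tag{7}$$

Fix $z'$. Among the $\lambda_k$ with $|z'-\lambda_k|\le e_k$, take the nearest, and put $s=|z'-\lambda_k|$ and $t=e_k$. Comparing factors gives $Y\le2^pY_s\le2^pY_tX_{t,s}$ at $z'$. Admissibility and (6) then give
$$Y(z')R_\tau(z')\lesssim R_s(z').\tag{8}$$
If there is no such $k$, then $Y(z')\le2^p$ and (8) holds with $s=\tau$. In either case $YR_\tau\lesssim1$.

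Now integrate the square of (8) over $I(z,\tau)$. For $u=2^{-i}\tau$, the points assigned to $k$ with $u/2<s\le u$ lie in $I(\omega_k,2u)$. By (F1) and (F2), they contribute at most a constant times
$$uR_u(\omega_k)^2\lesssim\int_{I(\omega_k,u)\setminus I(\omega_k,u/2)}R^2 .$$
For each $k$ that occurs, these sets are disjoint and lie in $I(z,4\tau)$. The unassigned points contribute $\lesssim\tau R_\tau(z)^2\lesssim\int_{I(z,\tau)}R^2$. Using $R^2\le H$ and $YR_\tau\lesssim1$, we obtain
$$\int_{I(z,\tau)}Y^2(1+H)\lesssim R_\tau(z)^{-2}\int_{I(z,4\tau)}H\lesssim\frac{\mu_0P_\tau(z)}{R_\tau(z)} .$$
Since $1+H=PF$, (4) gives (7).

**Step 5: the bound on $\int U^2F$.** Take $e_j=\tau$ for $j>r$, and $e_j=0$ otherwise. This weight is admissible because $Y_\tau\le2^p$. Since $|z-\omega_j|\le2|z-\lambda_j|$, we have $U^2\lesssim Y^2P/P_\tau$. By (7), the points within $8\tau$ of a pole of either process contribute $\lesssim\mu_0/\theta$ to $\int U^2F$.

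Suppose instead that $z$ is at distance $8t\ge8\tau$ from the set of poles. Then $F\asymp F(z)$ on $I(z,2t)$. By (F2), some $z'\in I(z,t)$ has $R_\tau(z')\asymp R_t(z)$. Applying (F2) at $z'$, and then (4), gives
$$\mu_0\gtrsim\tau R_\tau(z')F(z)\gtrsim\theta t^2F(z)/\tau .$$
Since $\tau/t^2$ has bounded integral over such points, $\int U^2F\lesssim\mu_0/\theta$.

**Step 6: a weight for each point.** We claim that for every $\xi$ on the circle there is an admissible $Y$ with
$$Y(\xi)^2\gtrsim R_0(\xi)/R_\tau(\xi).\tag{9}$$
If the right side is at most one, take $Y=1$. Otherwise, by (5) and continuity, there is $s\le\tau$ with $X_{s,0}(\xi)^2=R_0(\xi)/R_\tau(\xi)$. Set $e_j=\min(d_j,s)$ if this is at least $|\xi-\lambda_j|$, and $e_j=0$ otherwise. Then $Y(\xi)\ge2^{-p}X_{s,0}(\xi)$, which gives (9).

To check admissibility, let $t=e_k\ge|z-\lambda_k|$. Then $t\le s$ and $|z-\xi|\le2t$, so it suffices to check the condition at $\xi$. There (5) gives
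$$R_t/R_\tau\ge(X_{s,0}/X_{t,0})^2\gtrsim Y_t^2\ge Y_t .$$
The middle inequality holds because each factor of $Y_t$ is at most twice the corresponding factor of $X_{s,0}/X_{t,0}$.

**Step 7: the polynomials.** Let $N=\lceil1/\tau\rceil$, and put
$$J(z)=\Big|\frac1N\sum_{i=0}^{N-1}(z/z_0)^i\Big|,\qquad w(z)=1+|z-z_0|/\tau .$$
Then $J\lesssim1/w$ everywhere, and $J\gtrsim1$ on $I(z_0,\tau)$. Define
$$\phi=J^{6p+2}\Delta/\Delta_\tau(z_0).$$
Then $\phi RF\ge0$ and $\mu=\int\phi RF\gtrsim\mu_0$.

Give the polynomials of degree at most $p$ the Hilbert norm
$$\|g\|^2=\int\frac{J^{2p+2}}{P_\tau(z_0)}|g|^2\Big(\frac{\theta F}{\mu_0}+\frac1\tau\Big).$$
Let $\mathcal K=\sum_i|\pi_i|^2$ for an orthonormal basis $\pi_0,\dots,\pi_p$, so that $|g(\xi)|^2\le\mathcal K(\xi)\|g\|^2$.

With the $e_j$ of Step 6, take $g=\prod_j(z-(1-e_j)\lambda_j)$. Its $j$th factor has modulus $\asymp|z-\lambda_j|+e_j$, so $|g|^2\asymp Y^2P\le P_\tau$. By (F1), $J^{2p+2}/P_\tau(z_0)\lesssim w^{-2}/P_\tau$. Summing (7) over arcs gives $\|g\|\lesssim1$. By (9), it follows that $\mathcal K\gtrsim|\Delta|/R_\tau$ everywhere.

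Since $R_\tau\le w^{4p}R_\tau(z_0)$, the polynomial
$$\psi=C_pJ^{2p+2}\mathcal K/P_\tau(z_0)$$
dominates $|\phi|$ for large $C_p$. Orthonormality gives $\int\psi(\theta F/\mu_0+1/\tau)=C_p(p+1)$. With Step 5, this proves the first two bounds in (3).

For the third, write $\phi^2F^2=\phi^2F/P+(\phi RF)^2$. The first term integrates to at most $\mu/\Delta_\tau(z_0)$. By (F2) and (4), $\mu_0\gtrsim\tau\theta^2/\Delta_\tau(z_0)$, so this is $\lesssim\mu^2/(\tau\theta^2)$. The function $\phi RF$ is a multiple of $J^{6p+2}\Delta^2f_0f_1$, so Lemma 2 bounds its supremum by a constant times $(1/\tau+1/\eta)\mu$. This bounds the second term.

Finally, replace $\phi$ and $\psi$ by their even parts. Since $f_0$ and $f_1$ are even, all the conclusions are preserved. ∎

## APPENDIX C. PROOF OF THEOREM 2

We first build a test between two densities as in Proposition 1. Perturbing the $\omega_j$ slightly, we may assume that they are distinct. By the Fejér–Riesz theorem, there are real polynomials $g_\pm$ with $|g_\pm|^2=(\psi\pm\phi)/2$. Choose $L\asymp1/\tau$ larger than their degrees and larger than $2p$, and put $W=\{0,\dots,L-1\}$. Under either hypothesis, the spectral density of $y$ is $\lesssim F$, because $F\gtrsim1\ge Q_v$.

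**Step 1: sparse filters.** Let $\mathcal V\subset\mathbf C^W$ be spanned by the $r$ sequences $(\omega_j^t)_t$. For every integer $q$, each $v\in\mathcal V$ satisfies $\prod_j(B^{-q}-\omega_j^q)v=0$. Hence
$$|v(t)|\le2^r\max_{1\le k\le r}|v(t+kq)| .$$
Averaging over the $\gtrsim L$ nonzero values of $q$ that keep these points in $W$ gives $|v(t)|^2\lesssim\|v\|_2^2/L$.

Let $V$ be an $L\times r$ matrix whose columns are an orthonormal basis of $\mathcal V$. Its rows have squared norm $\lesssim1/L$, so its minors satisfy $|\det V_S|^2\lesssim L^{-r}$. These squares sum to one by the Cauchy–Binet formula. Hence the family $\mathcal G$ of $r$-subsets $S\subset W$ with $|\det V_S|^2\ge L^{-r}/2$ has size $\gtrsim L^r$.

For $S\in\mathcal G$ and $t\in W$, Cramer's rule gives coefficients $|c_{t,s}|\lesssim1$ with $v(t)=\sum_{s\in S}c_{t,s}v(s)$ for all $v\in\mathcal V$. Put
$$u_{S,t}(z)=z^t-\sum_{s\in S}c_{t,s}z^s .$$
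Then $|u_{S,t}(z)|$ is at most a constant times the uniform distance from $(z^i)_{i\in W}$ to $\mathcal V$. To bound that distance, interpolate $\xi\mapsto\xi^i$ at the $k$ points $\omega_j$ that lie within $\tau$ of $z$. As a function of $i$, the value of the interpolant at $z$ belongs to $\mathcal V$. By Newton's formula, the error is at most $\binom ik\prod|z-\omega_j|$, with the product over those $k$ points. Therefore $|u_{S,t}|\lesssim U$.

For $g=\sum g_tz^t\in\{g_+,g_-\}$, set
$$h_{S,t}=g_tu_{S,t}+\frac1L\Big(g-\sum_{i\in W}g_iu_{S,i}\Big).$$
This filter is supported on $S\cup\{t\}$, and $\sum_th_{S,t}=g$. By Cauchy–Schwarz and (3),
$$\sum_t\int|h_{S,t}|^2F\lesssim\frac1L\int|g|^2F+\int|g|^2\int U^2F\lesssim\frac\mu{\theta L}.\tag{10}$$

**Step 2: the statistic.** Writing $E=S\cup\{s,s'\}$, define
$$Z_t(g)=\frac1{|\mathcal G|}\,\mathrm{Re}\sum_{S\in\mathcal G}\ \sum_{s,s'\in W}\frac{\prod_{i\in E}b_{t-i}}{\rho^{|E|}}\ \big(h_{S,s}(B)y_t\big)\,\overline{\big(h_{S,s'}(B)y_t\big)} .$$
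This uses only observed samples, and $\mathbb E[Z_t(g)\mid y]=(g(B)y_t)^2$. Let $\bar Z$ be the average of $Z_t(g_+)-Z_t(g_-)$ over $T_0$ consecutive times. Its mean under $f_i$ is $\int\phi(f_i+Q_v)$, so the two means differ by $2\mu$.

Put $T_1=\epsilon^{-2}\rho^{-K-1}$. We bound the two parts of the variance of $\bar Z$ in turn.

*Variance from sampling.* The product of the weights of two terms of $Z_t$ has mean $\rho^{-|E\cap E'|}$. Since $\rho L\lesssim1$, the symmetric matrix of these means has row sums
$$\lesssim\sum_{j=0}^{r+2}\rho^{-j}L^{r+2-j}\lesssim\rho^{-r-2},$$
and the same bound holds for its operator norm. Cauchy–Schwarz, Gaussian fourth moments and (10) now give
$$\mathbb EZ_t(g)^2\lesssim\frac{\rho^{-r-2}}{|\mathcal G|}\Big(\frac\mu{\theta L}\Big)^2\lesssim\frac{\mu^2}{\theta^2(\rho L)^{r+2}} .$$
Given $y$, terms at least $L$ apart are independent. Whether $r=K-1$ or $\tau=\rho$, we have $L(\rho L)^{-r-2}\asymp\tau^K\rho^{-K-1}$. Hence
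$$\mathbb E\,\mathrm{Var}(\bar Z\mid y)\lesssim\mu^2\,\frac{T_1}{T_0}\,\tau^{K-4(p-K)}\le\mu^2\frac{T_1}{T_0}.$$
The last inequality is the reason for choosing $K\ge4p/5$.

*Variance from the process.* Let $\gamma_{ij}(k)$, for $i,j\in\{+,-\}$, be the cross-covariances of the processes $g_\pm(B)y$. The difference of their squares has autocovariance
$$\Gamma(k)=2\big(\gamma_{++}^2+\gamma_{--}^2-\gamma_{+-}^2-\gamma_{-+}^2\big)(k).$$
Parseval's identity gives $\sum_k\Gamma(k)=2\int\phi^2(f+Q_v)^2$, where $f$ is the true density. With $\ell=L+1/\eta$, Lemma 2 and (3) give $|\gamma_{ij}(k)|\lesssim(\mu/\theta)e^{-c|k|/\ell}$. Since $1/(\tau\theta^2)\le T_1$, (3) yields
$$\mathrm{Var}\,\mathbb E[\bar Z\mid y]\le\frac{\sum_k\Gamma(k)}{T_0}+\frac{\sum_k|k\,\Gamma(k)|}{T_0^2}\lesssim\mu^2\Big(\frac{T_1+1/\eta}{T_0}+\frac{T_1\ell^2}{T_0^2}\Big).$$

Take $T_0=\lceil C_p(T_1+\eta^{-2})\rceil$. Since $\ell^2\lesssim T_1+\eta^{-2}$, we get $\mathrm{Var}\,\bar Z\le\mu^2/4$ for large $C_p$. By Chebyshev's inequality, thresholding $\bar Z$ midway between its two means errs with probability at most $1/4$. This test uses $T_0+L\lesssim T_0$ time samples.

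**Step 3: from tests to an estimator.** The hypothesis of the theorem gives $T\ge\max(\eta^{-2},\epsilon^{-2})$. Take a net of $\mathcal C_p(\sigma)$ with mesh $c\eta^{2p}\delta/T\le\epsilon/2$ in the distance $\|\Theta-\Theta'\|_\infty$. The functions $\Theta$ form a bounded set in dimension $p+1$, so the net can have at most $(T/\delta)^{C_p}$ points.

Since $\Theta\ge\eta^{2p}$, the true density and its nearest net point have ratio $1+\mathcal O(c\delta/T)$. By the Gaussian divergence formula and Pinsker's inequality, their observation laws are within $\delta/3$ in total variation. At that cost, assume that the true process is this net point.

Use $C_p\log(T/\delta)$ blocks, each long enough for every test, separated by gaps of length $G=\lceil C_p\eta^{-1}\log(T/\delta)\rceil$. They fit in the record by hypothesis.

Let $A$ be the companion matrix and $\Sigma$ the state covariance. Schur triangularization gives $\|A^G\|_2\lesssim G^p\sigma^{G-p}$, and the eigenvalues of $\Sigma$ lie in $[c_p,\eta^{-2p}]$. The mutual information between states $G$ steps apart is therefore
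$$-\tfrac12\log\det\big(I-\Sigma^{-1}A^G\Sigma(A^G)^\intercal\big)\le\big(\delta/(3T)\big)^2 .$$
By the Markov property and Pinsker's inequality, the blocks are within $\delta/3$ of independent in total variation.

For every pair of net points at distance at least $\epsilon/2$, run the test of Step 2 on each block and take a majority vote. Output a net point that loses none of its comparisons, or any net point if there is none.

With independent blocks, Hoeffding's inequality and a union bound show that the true net point wins all its comparisons with probability at least $1-\delta/3$. The output is then within $\epsilon/2$ of that net point, and hence within $\epsilon$ of $\Theta$. ∎
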